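\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}
\def\ep{{\varepsilon}}
\def\ga{{\gamma}}
\def\la{{\lambda}}
\def\om{{\omega}}
\def\Om{{\Omega}}
\def\Ac{{\cal A}}
\def\Bc{{\cal B}}
\def\Cc{{\cal C}}
\def\Fc{{\cal F}}
\def\Gc{{\cal G}}
\def\Hc{{\cal H}}
\def\Jc{{\cal J}}
\def\Lc{{\cal L}}
\def\Nc{{\cal N}}
\def\Uc{{\cal U}}
\def\muh{{\widehat\mu}}
\def\Jh{{\widehat J}}
\def\nm#1{\Vert #1\Vert}
\def\pf#1{\medskip\noindent{\bf #1}.\ \ }
\def\qed{\hfill$\Box$\bigskip}

\begin{document}
\title{Sharp Risk of Minimax Pooling in High-Dimensional $k$ Sample Problems with an Unknown Set of Equal Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the mean of one of $k$ independent $p$-variate normal populations with a common known covariance matrix, under invariant quadratic loss and for $p\ge3$.
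At least $m$ of the $k$ means equal the target, it is not known which, and the others are arbitrary.
For all $2\le m\le k$ we determine the smallest worst-case risk, up to a factor $1\pm\ep$ and an additive term $C_\ep\log p$.
It is $p\max(1/m,r)$, where $r\in[0,1)$ solves $(1-r)\{1+(m-1)r\}^{1/(m-1)}=(m/k)^{2/p}$.
A single admissible estimator attains this risk, to the same accuracy, for all $m$ at once and is nowhere worse than the sample mean.
It is obtained by an existence argument.
When $p\to\infty$ and $m=o(p/\log p)$, it follows that not knowing which samples to pool costs nothing to first order until $\log(k/m)$ passes a sharp threshold.
The threshold is $(p/2)\log(4/3)$ for $m=2$ and is asymptotic to $(1-\log2)p/(2m)$ for large $m$.
\end{abstract}

\section{Introduction}

Each of $k$ laboratories L$_1,\ldots,$ L$_k$ reports a vector of $p$ measurements, and the population mean of L$_1$ is to be estimated.
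If all the instruments are calibrated alike, all the reports should be averaged.
With many laboratories it is more plausible that only some instruments agree with that of L$_1$, and that nobody knows which.
We ask how much of the benefit of pooling survives this ignorance, and whether it can be had without ever doing worse than L$_1$ alone.

\medskip
We take the reports to be independent and normal with a common known covariance matrix, and we use the invariant quadratic loss.
After a linear transformation, the model and the risk of an estimator $\delta$ of $\mu_1$ are
\begin{equation}
X_i\sim\Nc_p(\mu_i,I),\quad i=1,\ldots,k,\qquad R(\om,\delta)=E\nm{\delta-\mu_1}^2,
\label{eqn:model}
\end{equation}
where $\om=(\mu_1,\ldots,\mu_k)$ and $p\ge3$.
An estimator is minimax if $R(\om,\delta)\le p=R(\om,X_1)$ for every $\om$.
For $2\le m\le k$, the hypothesis of partial homogeneity and the optimal risk under it are
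$$
\Om_m=\big\{\om:\ \#\{i:\mu_i=\mu_1\}\ge m\big\},\qquad
R^*(k,m)=\inf_\delta\sup_{\om\in\Om_m}R(\om,\delta).
$$
The count includes $i=1$, and the infimum is over all estimators.
An oracle that knows $m$ agreeing laboratories averages them and has risk $p/m$.

\medskip
The classical theory concerns complete homogeneity, $m=k$.
The preliminary test estimator of Bancroft (1944) pools when this hypothesis is accepted, and Sclove, Morris and Radhakrishnan (1972) showed that shrinkage improves on it.
Bayesian minimax alternatives were given by Ghosh and Sinha (1988) for two samples, and for $k$ samples by Imai, Kubokawa and Ghosh (2017), whose paper is our starting point.
Their model allows an unknown scale and unequal covariance matrices.
Their estimators shrink $X_1$ toward the mean of all the samples, so one grossly biased laboratory removes the gain from pooling.
Replacing one hypothesis by all $\binom{k-1}{m-1}$ partial ones raises a problem of multiplicity, which is the subject of this paper.

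\medskip
We show that, for every $\ep>0$ and all $p\ge3$ and $2\le m\le k$,
$$
|R^*(k,m)-\rho(k,m)|\le\ep\,\rho(k,m)+C_\ep\log p,
$$
where
\begin{equation}
\rho(k,m)=p\max\Big({1\over m},\,r\Big),\qquad (1-r)\{1+(m-1)r\}^{1/(m-1)}=\Big({m\over k}\Big)^{2/p},\quad 0\le r<1.
\label{eqn:rho}
\end{equation}
The upper bound is achieved for all $m$ by one admissible and exactly minimax estimator.
Thus $R^*(k,m)\sim\rho(k,m)$ whenever $\rho(k,m)/\log p\to\infty$.
The oracle risk $p/m$ and the term $pr$ due to multiplicity combine through a maximum, so multiplicity has no first-order effect below a critical value of $k$.
For example, if a single unbiased laboratory is hidden among the others, the optimal risk is asymptotically $p\max\{1/2,(1-k^{-2/p})^{1/2}\}$.
This is the oracle value $p/2$ for all $k\le(4/3)^{p/2}$.

\medskip
Several lines of earlier work are close to this problem.
Minimax shrinkage toward a possibly biased estimator is due to Green and Strawderman (1991), and toward several targets to George (1986).
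See Bhagwat, Strawderman and George (2026) and Jing {\it et al.} (2026) for recent developments.
Aggregating all pooled means of $m$ samples, in the manner of Leung and Barron (2006) or Bellec (2018), gives the bound $p/m+O(m\log(ek/m))$.
This yields the oracle risk only if $m^2\log(ek/m)=o(p)$, whereas the true threshold has $m\log(k/m)$ of order $p$.
Blanchard, Fermanian and Marienwald (2024) combine many sample means and approach an oracle risk as the dimension grows.
Chakraborty and Maity (2026) study the cost of not knowing the biases of the sources in terms of rates.
For large $m$, a squared error of order $\log(k/m)$ is familiar from list-decodable estimation, where the contamination is adversarial (Charikar, Steinhardt and Valiant, 2017; Diakonikolas, Kane and Stewart, 2018).
To our knowledge, neither the formula (\ref{eqn:rho}) nor the threshold has appeared before.

\medskip
Our lower bound uses a planted Gaussian model, of a kind known to have all-or-nothing transitions (Banks {\it et al.}, 2018; Niles-Weed and Zadik, 2020).
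The main work is to prove that no arrangement of the biased means is worse.
The idea is that biased laboratories can conceal the unbiased ones only by resembling them, and in that case they themselves carry information about $\mu_1$.

\medskip
Section \ref{sec:main} states the results and proves the lower bound.
Section \ref{sec:eb} prepares some empirical Bayes tools.
Section \ref{sec:known} proves the upper bound for known $m$, the key step being Lemma \ref{lem:key}.
Section \ref{sec:adapt} adds adaptation to $m$, exact minimaxity and admissibility, and Section \ref{sec:remark} discusses what remains open.

\section{Optimal Risk under Partial Homogeneity}
\label{sec:main}

Throughout the paper $n=m-1$, $\phi_t$ is the density of $\Nc_p(0,tI)$, and $\phi=\phi_1$.
Define
$$
f_m(r)=-\log(1-r)-{1\over n}\log(1+nr),\qquad \varrho_m(\la)=p\max\{1/m,\ f_m^{-1}(\la)\},
$$
for $0\le r<1$ and $\la\ge0$.
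Then (\ref{eqn:rho}) reads $\rho(k,m)=\varrho_m((2/p)\log(k/m))$.

\begin{thm}
\label{thm:upper}
For every $\ep>0$ there is a constant $C_\ep$ with the following property.
For all $p\ge3$ and $k\ge2$, the model $(\ref{eqn:model})$ has an admissible minimax estimator $\delta^*$, depending only on $p$, $k$ and $\ep$, such that
$$
R(\om,\delta^*)\le(1+\ep)\rho(k,m)+C_\ep\log p\quad\text{for all } 2\le m\le k \text{ and all }\om\in\Om_m.
$$
\end{thm}

\begin{thm}
\label{thm:lower}
For every $\ep>0$ there is a constant $C_\ep$ such that, for all $p\ge3$ and $2\le m\le k$,
$$
R^*(k,m)\ge(1-\ep)\rho(k,m)-C_\ep\log p.
$$
\end{thm}

The lower bound also applies to estimators that know $m$ and are not minimax.

\begin{cor}
\label{cor:threshold}
Let $p\to\infty$, and let $2\le m\le k$ depend on $p$ with $m=o(p/\log p)$.
Then $R^*(k,m)\sim p/m$ if and only if
$$
\limsup_{p\to\infty}{\log(k/m)\over p\,\kappa_m}\le1,\qquad\text{where}\quad
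\kappa_m={1\over2}\log{m\over m-1}-{1\over2(m-1)}\log\Big(2-{1\over m}\Big).
$$
\end{cor}

The values of $m\kappa_m$ are about $0.288$, $0.225$ and $0.170$ for $m=2$, $3$ and $10$, and their limit is $(1-\log2)/2\approx0.153$.

In all proofs we take $\ep\le1/10$.
The letter $C$ denotes a constant that depends only on $\ep$ and may change from place to place, and $O(\ep)$ is bounded by an absolute multiple of $\ep$.
It suffices to prove the theorems with $O(\ep)$ in place of $\ep$.
Since $\rho(k,m)\le p$, we may assume that $p$ exceeds any given function of $\ep$.
We use the following properties of $f_m$.

\begin{lem}
\label{lem:f}
The function $f_m$ is increasing and convex, $f_m(0)=0$, and $f_m(r)$ is non-decreasing in $m$. Moreover:

{\rm (1)} $\varrho_m(t\la+\la')\le t\varrho_m(\la)+2p\la'$ for $t\ge1$ and $\la'\ge0$.

{\rm (2)} $\varrho_{m'}(\la)\le(m/m')\varrho_m(\la)$ for $2\le m'\le m$, and $\varrho_p(\la)\le\varrho_m(\la)+3\log p$ for $m>p$.

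{\rm (3)} $f_m(r)\ge nr^2/\{2(1+nr)\}$.

{\rm (4)} $p\,[1-\exp\{-(\la^2+2\la/n_1)^{1/2}\}]\le(m/n_1)\varrho_m(\la)$ for $1\le n_1\le m-3$.
\end{lem}

\pf{Proof}
We have
\begin{equation}
f_m'(r)={1\over1-r}-{1\over1+nr}={mr\over(1-r)(1+nr)}.
\label{eqn:fprime}
\end{equation}
This gives the first sentence and (3).
It also gives (1), since $f_m^{-1}$ is concave and $f_m'\ge1/2$ on $[1/m,1)$.
Part (2) follows from (1) and the inequalities $f_{m'}\ge(m'/m)f_m$ and $f_m-f_p\le(\log p)/(p-1)$.

For (4), let $\la=f_m(r)$, $t=\log(1+nr)$ and $z=-\log(1-r)=\la+t/n$.
We claim that
$$
z^2-\la^2=2\la t/n+t^2/n^2\ge2\la(m-3)/m^2.
$$
This is clear if $t\ge1$.
If $t<1$, then $r<2/n$, and integration of (\ref{eqn:fprime}) gives
$$
\la\le{m(e^t-1-t)\over(1-r)n^2}\le{mt^2\over2(1-r)(1-t)n^2}.
$$
Hence $z^2-\la^2\ge2\la(1-r)/m$, which proves the claim.
It follows that $(\la^2+2\la/n_1)^{1/2}\le(m/n_1)z$, and the concavity of $1-e^{-z}$ yields (4).
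\qed

\pf{Proof of Corollary \ref{cor:threshold}}
Since $\rho(k,m)\ge p/m$, the two theorems give $R^*(k,m)\sim\rho(k,m)$.
We have $2\kappa_m=f_m(1/m)$, and (\ref{eqn:fprime}) shows that $t\le f_m(t/m)/f_m(1/m)\le t^2/(2-t)$ for $1\le t<2$ and all $m$.
Thus $\limsup mr\le1$ is equivalent to $\limsup f_m(r)/(2\kappa_m)\le1$.
\qed

\pf{Proof of Theorem \ref{thm:lower}}
The submodel with $\mu_1=\cdots=\mu_m$ and all other means zero shows that $R^*(k,m)\ge p/m$.
We may therefore assume that $r>1/m$ and $pr\ge C_1\log p$, with $C_1=C_1(\ep)$ as large as we wish.
Put
$$
\ell=\log(k/m)=pf_m(r)/2,\qquad K=\lfloor(k-1)/n\rfloor\ge e^\ell/2,\qquad u=(1-\ep)r.
$$
Lemma \ref{lem:f} (3) gives $\ell\ge pr/12$.
Let $\pi$ be $\Nc_p(0,\{u/(1-u)\}I)$ and let $q=\pi*\phi$.
The posterior $\pi(\cdot\mid X_1)$ has covariance matrix $uI$.
Fix $x_0=x_0(\ep)$ such that $\log(1+x)\le\ep x/2$ for $x\ge x_0$.

In each of two cases we define a prior on $\Om_m$ with $\mu_1\sim\pi$.
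Laboratories that are not mentioned have mean zero and are ignored.
We write the posterior of $\mu_1$ as $\nu/Z$, where the total mass $Z$ of $\nu$ satisfies $E[1/Z]=1$, and we show that
\begin{equation}
E[\nu(B)\mid\Gc]\le\pi(B\mid X_1)+\Xi,\qquad B=\{\theta:\nm{\theta-\mu_1}^2\le2(1-\ep)up\}.
\label{eqn:first}
\end{equation}
Here $\Gc$ is a $\sigma$-field, and $\Xi\to0$ in probability as $p\to\infty$, uniformly in $k$ and $m$.

\medskip
{\it Case 1: $nr\le x_0$.}
Then $n\le p$.
Form $n$ blocks of $K$ laboratories.
In each block, one laboratory chosen at random has mean $\mu_1$, and the others have independent means drawn from $\pi$.
Then
$$
\nu(d\theta)=\prod_{j=1}^n\Big\{{1\over K}\sum_{i\in{\rm block}\ j}{\phi(X_i-\theta)\over q(X_i)}\Big\}\pi(d\theta\mid X_1),
$$
and $Z$ is the likelihood ratio of the data against independent sampling from $q$.
Let $\Gc$ be generated by $\mu_1$, $X_1$, the chosen laboratories and their observations $Y_1,\ldots,Y_n$.
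Expanding the product gives (\ref{eqn:first}) with $\Xi=\sum_{S\ne\emptyset}K^{-|S|}L_S$, where $S\subset\{1,\ldots,n\}$ and $L_S$ is the joint density of $X_1$ and $(Y_i)_{i\in S}$ divided by the product of the marginal densities.

Let $j=|S|$ and $s=\ep/\{8(1+x_0)\}$.
In each coordinate, the correlation matrix of these $j+1$ observations has the eigenvalue $1+ju$ once and $1-u$ with multiplicity $j$.
By Lemma \ref{lem:f},
\begin{align*}
\log E[L_S^s]&={p\over2}\big\{sjf_{j+1}(u)-\log(1-sju)-j\log(1+su)\big\}\\
&\le{psj\over2}\{f_m(u)+2snu^2\}\le{psj\over2}\Big(1+{\ep\over2}\Big)f_m(u)\le sj\Big(1-{\ep\over2}\Big)\ell.
\end{align*}
For large $C_1$ this gives $E[(K^{-j}L_S)^s]\le p^{-2j}$.
Hence $E[\Xi^s]\le(1+p^{-2})^n-1\le2/p$.

\medskip
{\it Case 2: $nr>x_0$.}
Form $K$ blocks of $n$ laboratories.
All laboratories in block $j$ have mean $\theta_j$, where $\theta_1,\ldots,\theta_K$ are drawn independently from $\pi$, and $\mu_1=\theta_J$ for a uniform index $J$.
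We reveal the $\theta_j$'s, which can only lower the Bayes risk.
Now $\nu$ puts mass $\phi(X_1-\theta_j)/\{Kq(X_1)\}$ at $\theta_j$, and $Z$ is the likelihood ratio against independence of $X_1$ and the $\theta_j$'s.
With $\Gc$ generated by $(J,\mu_1,X_1)$, (\ref{eqn:first}) holds for $\Xi=\phi(X_1-\mu_1)/\{Kq(X_1)\}$.
The variable $\log(K\Xi)$ has mean $-(p/2)\log(1-u)$ and variance $pu\le12\ell$.
The choice of $x_0$ gives $f_m(r)\ge-(1-\ep/2)\log(1-r)$, so this mean is at most $(1-\ep/2)\ell$.
Thus $\Xi\to0$ by Chebyshev's inequality.

\medskip
In both cases $E[\pi(B\mid X_1)]=P(\chi^2_p\le(1-\ep)p)\to0$, so $\nu(B)/Z\to0$ in probability.
If $\mu'$ is a draw from the posterior, the Bayes risk is $E\nm{\mu'-\mu_1}^2/2\ge(1-\ep)up\,P(\mu'\notin B)$.
For large $p$ this is at least $(1-\ep)^3pr$.
\qed

\section{Empirical Bayes Estimators Based on a Recursion}
\label{sec:eb}

We call an observation from $\Nc_p(\mu,\ga^{-1}I)$ an observation with precision $\ga$.
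By adding and subtracting artificial noise, one with precision $\ga+\ga'$ can be split into independent observations with precisions $\ga$ and $\ga'$ (Nemirovski, 2000).
Randomized estimators are allowed in the proofs, since averaging over the randomization does not increase the risk.
Because $\Om_m$ is a cone, a risk bound $b$ on $\Om_m$ for common precision $\ga$ gives, by rescaling, the bound $\ga b/\ga'$ for common precision $\ga'$.

The next identity is known; see George, Liang and Xu (2006) and Verd\'u (2010).

\begin{lem}
\label{lem:identity}
Let $\Pi$ be a compactly supported probability measure, or a finite mixture of translates of the Stein prior $\int_0^\infty\phi_s\,ds$.
For $X\sim\Nc_p(\mu,tI)$ and $t=1/\ga$, put $\Pi_t=\Pi*\phi_t$ and
$$
d(\ga)=E\log\{\phi_t(X-\mu)/\Pi_t(X)\},\qquad V(\ga)=E\nm{X+t\nabla\log\Pi_t(X)-\mu}^2.
$$
Then $d'(\ga)=V(\ga)/2$. In the first case $d(0+)=0$.
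\end{lem}

Indeed, the heat equation and Stein's identity show that $2d'(\ga)$ and $V(\ga)$ both equal $pt+t^2E[2\Delta\log\Pi_t+\nm{\nabla\log\Pi_t}^2]$.
Note that $V(\ga)$ is the risk of the posterior mean.
For a compactly supported prior $\pi$, we write $D(\mu,\pi)$ for $d(1)$, the Kullback-Leibler divergence of $\pi*\phi$ from the true density $\phi(\cdot-\mu)$.

\begin{lem}
\label{lem:convert}
For $0\le u<1$, there is an estimator based on $\pi$ and $X\sim\Nc_p(\mu,I)$ whose risk at every $\mu$ is
$$
pu+(1-u)\{2D(\mu,\pi)+p\log(1-u)\}.
$$
For $u=0$ the risk is $2D(\mu,\pi)$, and the estimator lies in the convex hull of the support of $\pi$.
\end{lem}

\pf{Proof}
Let $w=1-u(1-\ga)$, and draw $\ga\in(0,1)$ from the density $(1-u)w^{-2}$.
Split $X$ into $X'$ and $X''$ with precisions $\ga$ and $1-\ga$.
Give weight $w$ to the posterior mean based on $X'$ and weight $1-w$ to $X''$.
For fixed $\ga$ the risk is $w^2V(\ga)+u^2(1-\ga)p$.
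Now integrate, using $\int_0^1V=2D(\mu,\pi)$.
\qed

We learn priors by a batch version of the predictive recursion of Newton (2002).
Let $\Ac_1,\Ac_2,\ldots$ be finitely many finite sets of points with total size at most $N$.
Starting from a prior $\pi_0$, define probability measures by
\begin{equation}
\pi_t(d\theta)={N+\sum_{x\in\Ac_t}\phi(x-\theta)/q_{t-1}(x)\over N+|\Ac_t|}\,\pi_{t-1}(d\theta),\qquad q_t=\pi_t*\phi.
\label{eqn:rec}
\end{equation}
Since $\prod_t(1+|\Ac_t|/N)\le e$, any choice of points $y_t\in\Ac_t$, for $t$ in any set $S$, satisfies
\begin{equation}
\pi_{\rm final}(d\theta)\ge e^{-1}\prod_{t\in S}{\phi(y_t-\theta)\over Nq_{t-1}(y_t)}\ \pi_0(d\theta).
\label{eqn:sleep}
\end{equation}
This holds whatever the remaining points are.
It is a form of the bound for specialist predictors of Freund {\it et al.} (1997).

\begin{lem}
\label{lem:select}
Fix points $c_1,\ldots,c_M$.
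Suppose that $N$ laboratories, including ${\rm L}_1$, are observed with precision one, and that at least $h\ge1$ of them have mean $\mu_1$.
There is a random prior $\pi$ on these points, constructed without using $X_1$ or $h$, such that
$$
2E[D(\mu_1,\pi)]\le\min_j\nm{c_j-\mu_1}^2+2\{\log N+(1+\log M)/h\}.
$$
If the precision is $\ga$, there is an estimator with risk at most
$$
\min_j\nm{c_j-\mu_1}^2+(2/\ga)\{\log N+(1+\log M)/h\}.
$$
\end{lem}

\pf{Proof}
Start from the uniform prior and run (\ref{eqn:rec}) on the observations one at a time in random order.
Let $\pi$ be the prior just before $X_1$ is reached.
Apply (\ref{eqn:sleep}) at the point $c_j$ to $h$ observations with mean $\mu_1$, one of them $X_1$.
The left side is at most one, and these observations are exchangeable.
Taking logarithms and expectations gives
$$
h\,\{E[D(\mu_1,\pi)]-\nm{c_j-\mu_1}^2/2-\log N\}\le1+\log M.
$$
The second statement follows from Lemma \ref{lem:convert} with $u=0$, after rescaling.
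\qed

\section{Estimation When the Number of Equal Means Is Known}
\label{sec:known}

\begin{thm}
\label{thm:known}
For $2\le m\le k$, there is an estimator whose risk on $\Om_m$ is at most $\{1+O(\ep)\}\rho(k,m)+C\log p$.
\end{thm}

In this section $\mu=\mu_1$.
A {\it configuration} is a point $\om\in\Om_m$ together with an ordered set $G=\{g_1,\ldots,g_n\}\subset\{2,\ldots,k\}$ of laboratories with mean $\mu$.
We call these laboratories {\it good}, and the rest of L$_2,\ldots,$ L$_k$ {\it bad}, whatever their means.
A {\it rule} is a randomized procedure that does not depend on the configuration.

Let $\Cc=[-p,p]^p$, and let $\Cc_0$ consist of the points of $\Cc$ whose coordinates are multiples of $1/p$.
Then $\log|\Cc_0|\le Cp\log p$.
Unbiased random rounding from $\Cc$ to $\Cc_0$ adds at most one to a risk.
For $\mu\in\Cc$ and $Y\sim\Nc_p(\mu,I)$, we have
\begin{equation}
\sup_{\theta\in\Cc}\Big|\log{\phi(Y-\theta)\over\phi(Y-\mu)}\Big|\le2p^3+2p^{3/2}\nm{Y-\mu},
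\label{eqn:crude}
\end{equation}
and the right side has $L^2$ norm at most $4p^3$.

\subsection{Reduction to rules with a small probability of success}

It will be enough to have a small chance of either estimating $\mu$ well or naming one good laboratory.

\begin{lem}
\label{lem:weak}
Let $m\le p$, and let all observations have precision $1+\ep$.
There is a rule that returns a point $\muh$ and an index $\Jh$ such that, for every configuration with $\mu\in\Cc$,
$$
P(\nm{\muh-\mu}^2\le b)+P(\Jh\in G)\ge p^{-C},\qquad b=\{1+O(\ep)\}\rho(k,m)+C\log p.
$$
\end{lem}

This is proved in Sections \ref{sec:group} and \ref{sec:remove}.
A small chance is turned into a large one by reverse hypercontractivity, in the spirit of Liu, van Handel and Verd\'u (2019).

\begin{lem}
\label{lem:amp}
Consider a rule based on $W\sim\Nc_d(\theta,I)$, where $d$ is arbitrary, and let $t\ge1$.
From $W'\sim\Nc_d(\theta,(1+\ep)^{-1}I)$ one can produce a list of at most $e^{Ct}$ outputs with the following property.
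For any $\theta$ and any set $A$ that contains the output of the rule with probability at least $e^{-t}$, the list meets $A$ with probability at least $1-2e^{-t}$.
\end{lem}

\pf{Proof}
Generate $W$ by adding noise to $W'$.
Let $g(W)$ be the conditional probability of an output in $A$, and put $\bar g=E[g(W)\mid W']$ and $s=\ep/(2+\ep)$.
The squared correlation between corresponding coordinates of $W$ and $W'$ is $(1-s)/(1+s)$.
For this correlation and $g\ge0$, the inequality of Borell (1982) states that $E[\bar g^{-s}]\le1/E[g^s]$.
Since $g^s\ge g$, we get $E[\bar g^{-s}]\le e^t$, and so $P(\bar g<e^{-2t/s})\le e^{-t}$.
It remains to run the rule $\lceil te^{2t/s}\rceil$ times with independent added noise and randomization.
\qed

\pf{Proof of Theorem \ref{thm:known}}
First let $m\le p$.
By rescaling, we may use precision $1+O(\ep)$ from each laboratory.
Take a separate observation from L$_1$ with precision $\ep$ as the origin.
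Then $\mu\in\Cc$ with probability at least $1/2$, so the conclusion of Lemma \ref{lem:weak} extends to all configurations.
It persists if L$_2,\ldots,$ L$_k$ are first permuted at random, and then all good laboratories are named with equal probability.

Lemma \ref{lem:amp} now gives a list $\Lc$ of points and a list $\Jc$ of indices, each of length at most $p^C$.
For every configuration, at least one of the following two events has probability at least $1-p^{-3}$:
$$
{\rm (a)}\ \ \min_{c\in\Lc}\nm{c-\mu}^2\le b,\qquad\qquad{\rm (b)}\ \ G\subset\Jc.
$$
Let $X_i$ denote the observations used so far, which have precision at least one, and let $\bar X_S$ be their average over a set $S$.
Apply Lemma \ref{lem:select} to fresh observations with precision $\ep$ from the laboratories in $\Jc\cup\{1\}$.
As points, take $\bar X_{S\cup\{1\}}$ for $S\subset\Jc$ with $|S|\le n$, so that $\log M\le Cm\log p$.
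The resulting estimator $\widetilde\mu$ has conditional risk at most $\nm{\bar X_{G\cup\{1\}}-\mu}^2+C\log p$ if $G\subset\Jc$, and at most $\nm{X_1-\mu}^2+Cp\log p$ in any case.
Hence its risk in case (b) is at most $p/m+C\log p$.

Apply Lemma \ref{lem:select} once more, with $N=h=1$, another fresh observation with precision $\ep$, and the points $\Lc\cup\{\widetilde\mu,X_1\}$.
The risk is then at most $\max(b,p/m)+C\log p$ on $\Om_m$, and at most $p+C\log p$ everywhere.

Now let $m>p$.
Keep L$_1$ and a random sample of $k'-1=\min\{k-1,\lceil2p(k-1)/n\rceil\}$ other laboratories.
By Chebyshev's inequality, the sample has at least $p-1$ good members except with probability $2/p$.
Use the estimator just constructed for the pair $(k',p)$.
The exceptional event contributes at most $C$ to the risk.
Since $k'/p\le6k/m$, Lemma \ref{lem:f} gives $\rho(k',p)\le\rho(k,m)+C\log p$.
\qed

\subsection{A dichotomy for grouped laboratories}
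\label{sec:group}

Let $T=p^{25}$.
In the {\it grouped experiment}, each bad laboratory is placed independently and uniformly in one of $T$ groups, and $g_j$ is placed in group $j$ for $j=1,\ldots,n$.
We observe this allocation together with $X_1,\ldots,X_k$.
This experiment is more informative than (\ref{eqn:model}), although a group may still contain exponentially many laboratories.

\begin{lem}
\label{lem:key}
Let $m\le p$.
There are a rule $\muh$ in the model $(\ref{eqn:model})$ and a rule $\Jh$ in the grouped experiment such that every configuration with $\mu\in\Cc$ satisfies at least one of the following:

{\rm (a)} $P\{\nm{\muh-\mu}^2\le\rho(k,m)+C\log p\}\ge p^{-22}$.

{\rm (b)} $P(\Jh=g_j)\ge p^{-22}$ for every $j=1,\ldots,n$.
\end{lem}

Here and in Section \ref{sec:adapt} we use the minimax theorem in the following form (Fan, 1953).
Consider a family of lower semicontinuous convex functions on a compact convex set.
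If every finite convex combination of them is non-positive at some point, then there is a point at which all of them are non-positive.

\pf{Proof of Lemma \ref{lem:key}}
Put $\eta=p^{-10}$.
It suffices to find rules with
\begin{equation}
P\{\nm{\muh-\mu}^2\le\rho(k,m)+C\log p\}+P(\Jh\in G)\ge\eta^2
\label{eqn:win}
\end{equation}
for all these configurations.
Indeed, (\ref{eqn:win}) persists when L$_2,\ldots,$ L$_k$ and the names of the first $n$ groups are permuted at random, and afterwards $P(\Jh=g_j)$ does not depend on $j$.

Restrict $\muh$ to the finite set $\Cc_0$.
Pairs of rules then form a weak$^*$ compact convex set, on which the left side of (\ref{eqn:win}) is linear and continuous.
It is therefore enough to prove (\ref{eqn:win}) on average under an arbitrary finitely supported prior on configurations, with rules that may depend on the prior.
Fix such a prior, and include it in all probabilities below.
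We may assume that no rule in the grouped experiment names a good laboratory with probability $\eta^2$ or more.

Write $Y_0=X_1$ and $Y_j=X_{g_j}$.
Let $\Bc_t$ be the unordered set of bad observations in group $t$, and let $\Ac_j=\Bc_j\cup\{Y_j\}$ for $j\le n$.

\medskip
{\it Step 1: a subsample after which further bad groups add little.}
We use the conditioning device of Montanari (2008).
Let $\Fc_s=(\Bc_{2n+1},\ldots,\Bc_{2n+sn})$, and write ${\cal I}$ for mutual information.
The sets $\Bc_t$ are exchangeable given $Y_0$, so
$$
{\cal I}(Y_0;\Bc_{n+1},\ldots,\Bc_{2n}\mid\Fc_s)={\cal I}(Y_0;\Fc_{s+1})-{\cal I}(Y_0;\Fc_s).
$$
The sum over $0\le s<p^{22}$ is at most ${\cal I}(Y_0;\mu)\le(p/2)\log(1+p^2)\le p^2$.
Choose $s$ for which the term is at most $\eta^2$, and put $\Fc=\Fc_s$.
Define
$$
\Hc_j=(Y_0,\Fc,\Ac_1,\ldots,\Ac_j,\Bc_{n+j+1},\ldots,\Bc_{2n}),\qquad j=0,\ldots,n.
$$
Let $Q$ be the law obtained from that of $\Hc_0$ by redrawing $Y_0$ from its conditional distribution given $\Fc$.
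By Pinsker's inequality, the law of $\Hc_0$ is within $\eta$ of $Q$ in total variation.

\medskip
{\it Step 2: a laboratory that cannot be named can be deleted.}
The arrays $\Hc_j$ and $\Hc_{j-1}$ differ in one entry, which is $\Ac_j$ in the first and $\Bc_{n+j}$ in the second.
Condition on their common entries and on $\Uc=\Ac_j\cup\Bc_{n+j}$.
Let $w_x$ be the conditional probability that $Y_j=x$, for $x\in\Uc$.
Everything we condition on is observed in the grouped experiment, so our assumption gives $E[\max_xw_x]\le\eta^2$.

The bad members of $\Uc$ are divided between the two groups by fair coins.
For $S\subset\Uc$, the conditional probabilities of $\Ac_j=S$ and of $\Bc_{n+j}=S$ are therefore
$$
2^{1-|\Uc|}\sum_{x\in S}w_x\qquad\text{and}\qquad2^{1-|\Uc|}\sum_{x\notin S}w_x.
$$
The total variation distance between these laws is the mean of $|\sum_x\pm w_x|$ over independent random signs.
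This is at most $(\sum_xw_x^2)^{1/2}\le(\max_xw_x)^{1/2}$.
Hence the laws of $\Hc_j$ and $\Hc_{j-1}$ are within $\eta$, and the law of $\Hc_n$ is within $m\eta$ of $Q$.

\medskip
{\it Step 3: a bound on the dependence among the good observations.}
Let $\pi_0$ be the conditional distribution of $\mu$ given $\Fc$, and run (\ref{eqn:rec}) on $\Ac_1,\ldots,\Ac_n$ with $N=k$.
Under $Q$, the ratio $q_j(Y_0)/q_0(Y_0)$ has mean one.
By Step 2,
$$
P\{q_j(Y_0)>q_0(Y_0)/\eta\}\le(m+1)\eta,\qquad j=0,\ldots,n.
$$
For $j<n$ the same holds with $Y_{j+1}$ in place of $Y_0$, because the two have the same joint law with $(\Fc,\Ac_1,\ldots,\Ac_j)$.
Integrating $\phi(Y_0-\theta)$ against (\ref{eqn:sleep}) gives
$$
q_n(Y_0)\prod_{j=1}^nq_{j-1}(Y_j)\ge e^{-1}k^{-n}\int\prod_{j=0}^n\phi(Y_j-\theta)\,\pi_0(d\theta).
$$
Thus, except with probability $m(m+1)\eta\le2p^{-8}$,
$$
\iota:=\log{\int\prod_{j=0}^n\phi(Y_j-\theta)\,\pi_0(d\theta)\over\prod_{j=0}^nq_0(Y_j)}\le1+n\log k+m\log(1/\eta).
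$$
By (\ref{eqn:crude}), $\iota$ has $L^2$ norm at most $8p^4$.
The Cauchy-Schwarz inequality on the exceptional event then yields
\begin{equation}
E[\iota]\le n(\log k+C\log p).
\label{eqn:iota}
\end{equation}

{\it Step 4: from dependence to risk.}
Let $d(\ga)$ and $V(\ga)$ be the quantities of Lemma \ref{lem:identity} for $\Pi=\pi_0$, averaged over $(\mu,\Fc)$.
Then $V(\ga)$ is the Bayes risk based on $\Fc$ and an observation with precision $\ga$.
Since the average of $Y_0,\ldots,Y_n$ is sufficient for $\mu$,
$$
2E[\iota]=2\{m\,d(1)-d(m)\}=n\int_0^1V(\ga)\,d\ga-\int_1^mV(\ga)\,d\ga.
$$
Write $V(1)=pu$, and suppose that $u>0$.
A linear combination of the Bayes estimator with an additional observation shows that $p/V(\ga)-\ga$ is non-decreasing; compare Guo {\it et al.} (2011).
So $u<1$, and $V(\ga)$ is at least $p/(1/u-1+\ga)$ for $\ga<1$ and at most this value for $\ga>1$.
Integration gives $2E[\iota]\ge npf_m(u)$.
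By (\ref{eqn:iota}), Lemma \ref{lem:f} (1) and $m\le p$, we obtain
$$
V(1)\le\rho(k,m)+C\log p,
$$
which also holds if $u=0$.

Finally, in the model (\ref{eqn:model}), allocate all of L$_2,\ldots,$ L$_k$ to the $T$ groups at random.
With probability at least $1-1/p$, no good laboratory falls in the groups that define $\Fc$.
Given this event, $(\mu,Y_0,\Fc)$ has the same law as above.
Let $\muh$ be $E[\mu\mid Y_0,\Fc]$, rounded to $\Cc_0$.
By Markov's inequality, $\nm{\muh-\mu}^2\le V(1)+2$ with probability at least $(1-1/p)/(p+2)$.
This proves (\ref{eqn:win}).
\qed

\subsection{Removing the grouping}
\label{sec:remove}

\pf{Proof of Lemma \ref{lem:weak}}
A uniformly random allocation of L$_2,\ldots,$ L$_k$ produces the grouped experiment with probability $T^{-n}$.
For $m\le\ep^{-2}$ this is at least $p^{-C}$, and Lemma \ref{lem:key} gives the result.

Assume now that $m>\ep^{-2}$, and put $h=\lceil\ep m\rceil$ and $n_1=n-h-2\ge(1-2\ep)m$.
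Assign L$_2,\ldots,$ L$_k$ independently to four parts $U_1,\ldots,U_4$ with probabilities $n_1/n$, $h/n$, $1/n$ and $1/n$.
With probability at least $m^{-3}$, the parts contain exactly $n_1$, $h$, $1$ and $1$ good laboratories, because this is the most likely outcome.
The extra precision $\ep$ is used only in applying Lemma \ref{lem:amp}.
Elsewhere $X_i$ denotes a version with precision one.

In each of $U_3$ and $U_4$, run (\ref{eqn:rec}) on the observations one at a time in the order of their indices, with $N=k$ and the uniform prior on $\Cc_0$.
Let $\pi^{(i)}$ be the prior just before laboratory $i$.
Given a partition with the stated counts, let $D_3$ and $D_4$ be the values of $E[D(\mu,\pi^{(i)})]$ for the good laboratory $i$ of $U_3$ and of $U_4$.
By symmetry, $D_4\le D_3$ with conditional probability at least $1/2$.
From now on we fix a partition with the stated counts and $D_4\le D_3$.
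We describe three procedures and show that at least one of them succeeds with probability $p^{-C}$.
The required rule chooses among them at random.

The first procedure is the rule $\muh$ of Lemma \ref{lem:key}, applied to L$_1$ and $U_1$ with $n_1+1$ in place of $m$.
By Lemma \ref{lem:f}, $\rho(|U_1|+1,n_1+1)\le\{1+O(\ep)\}\rho(k,m)+C$.
So we are done if alternative (a) of Lemma \ref{lem:key} holds for these laboratories.
Assume that alternative (b) holds.
It still holds if the good laboratory of $U_4$ takes the place of L$_1$, and we make this replacement in Step 1.

\medskip
{\it Step 1: a family of sets containing $G_1=G\cap U_1$.}
Number the members of $G_1$ as $g_1,\ldots,g_{n_1}$.
Give each laboratory in $U_1$ an independent tag in $\mathbb{R}^T$, and place it in the group indicated by the largest coordinate of its tag.
Suppose first that bad laboratories have $\Nc_T(0,I)$ tags and that $g_j$ has an $\Nc_T(\alpha e_j,I)$ tag, where $e_j$ is the $j$th unit vector.
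For a suitable $\alpha^2=C\log p$, this allocation is within $p^{-23}$ in total variation of that in the grouped experiment.
So each $g_j$ is named with probability at least $p^{-23}$.

Apply Lemma \ref{lem:amp} to the observations and the tags jointly, all with precision $1+\ep$.
It gives a list of at most $p^C$ laboratories that contains $G_1$ with probability at least $1-p^{-4}$.
For observations outside a set of probability $2p^{-4}$, the conditional probability of this event is at least $1/2$.

These tags depend on the unknown $G_1$, so we use tags with mean zero instead.
The likelihood ratio of the former tags to the latter has second moment $\exp\{(1+\ep)n_1\alpha^2\}$.
By the Cauchy-Schwarz inequality, the conditional probability with centered tags is still at least $e^{-Cm\log p}$.
Repeat the construction $e^{Cm\log p}$ times, with a larger $C$, and collect all subsets of size $n_1$ of each list.
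The resulting family has at most $e^{Cm\log p}$ members, and it contains $G_1$ with probability at least $1-p^{-3}$.

\medskip
{\it Step 2: a prior for ${\rm L}_1$.}
For every $i\in U_4$, construct the family of Step 1 with laboratory $i$ in the place of L$_1$.
Let $c_i$ be the estimator of Lemma \ref{lem:convert} with $u=0$, based on $\pi^{(i)}$ and $X_i$.
As candidate points, take the origin and the projections on $\Cc$ of
$$
wc_i+(1-w)\bar X_S,\qquad i\in U_4,\quad S\text{ in the family for }i,\quad w\in\{0,p^{-2},2p^{-2},\ldots,1\}.
$$
Their number $M$ satisfies $\log M\le\log k+Cm\log p$.
For the good $i$, the risk of $c_i$ is $a=2D_4\le4p^3$.
The average $\bar X_{G_1}$ is unbiased and independent of this $c_i$, and has risk $v=p/n_1$.
The squared diameter of $\Cc$ is $4p^3$, so the failure of Step 1 costs at most $4$.
Thus the expected squared distance from $\mu$ to the nearest candidate is at most $av/(a+v)+C$.

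Apply Lemma \ref{lem:select} to these points and the laboratories in $U_2\cup\{1\}$.
Since $h\ge\ep m\ge1/\ep$, the resulting prior $\pi$ satisfies
\begin{equation}
y:=2E[D(\mu,\pi)]\le{av\over a+v}+\Lambda,\qquad\Lambda=2(1+\ep)\log k+C\log p.
\label{eqn:y}
\end{equation}
We choose $C$ so that $\Lambda\ge2\log k+5$.

\medskip
{\it Step 3: the case $2D_3\ge y+\Lambda$.}
Apply Lemma \ref{lem:convert} with $u=0$ to $\pi$ and $X_1$, and round the result to a point $c\in\Cc_0$.
Its risk is at most $y+1$, and it does not use $U_3$.
For $i\in U_3$, put
$$
\xi_i=\log{\phi(X_i-c)\over(\pi^{(i)}*\phi)(X_i)}.
$$
By (\ref{eqn:sleep}) at the point $c$, at most $1+\log|\Cc_0|$ laboratories have $\xi_i\ge\log k+1$.
The second procedure names one of them at random.
For the good $i\in U_3$,
$$
E[\xi_i]=D_3-E\nm{c-\mu}^2/2\ge\log k+2,
$$
and ${\rm Var}(\xi_i)\le64p^6$ by (\ref{eqn:crude}).
Cantelli's inequality gives $P(\xi_i\ge\log k+1)\ge1/(1+64p^6)$.
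Hence a good laboratory is named with probability at least $p^{-C}$.

\medskip
{\it Step 4: the case $2D_3<y+\Lambda$.}
Now $a\le2D_3<y+\Lambda$.
Substitution in (\ref{eqn:y}) gives $(y-\Lambda)(y+\Lambda+v)\le(y+\Lambda)v$, that is,
$$
y\le\bar y:=(\Lambda^2+2\Lambda v)^{1/2}.
$$
The third procedure applies Lemma \ref{lem:convert} to $\pi$ and $X_1$ with $u=1-e^{-\bar y/p}$.
Its risk is at most $pu$.
By parts (4) and (1) of Lemma \ref{lem:f},
$$
pu\le(m/n_1)\varrho_m(\Lambda/p)\le\{1+O(\ep)\}\rho(k,m)+C\log p.
$$
By Markov's inequality, the loss is at most $pu+1$ with probability at least $1/(p+1)$.
\qed

\section{Extension to Adaptive and Exactly Minimax Estimators}
\label{sec:adapt}

The estimators of Theorem \ref{thm:known} depend on $m$ and need not be minimax.
We merge them by means of mixtures of Stein priors.
Minimaxity comes from superharmonicity, as in Stein (1981) and George (1986).

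\begin{lem}
\label{lem:safe}
Let $2\le m_0\le k$, and let $\delta_1,\ldots,\delta_N$ be estimators based on observations with precision $1-\ep$, with finite risk functions $R_1,\ldots,R_N$.
The model $(\ref{eqn:model})$ has an admissible minimax estimator $\delta^*$ such that
\begin{equation}
R(\om,\delta^*)\le\min_jR_j(\om)+C\{\log(Np)+p^{-1}\log(k/m_0)\}\quad\text{for all }\om\in\Om_{m_0}.
\label{eqn:safe}
\end{equation}
\end{lem}

\pf{Proof of Theorem \ref{thm:upper}}
Let $m_0$ be the smallest $m\ge2$ with $\log(k/m)\le(p/2)\log(1/\ep)$.
For $m<m_0$ we have $r\ge1-\ep$ in (\ref{eqn:rho}), so every minimax estimator satisfies the required bound.
There are at most $Cp$ integers of the form $m'=\lceil m_0(1+\ep)^j\rceil\le k$ with $j\ge0$.
For each of them take the estimator of Theorem \ref{thm:known}, rescaled to precision $1-\ep$, and apply Lemma \ref{lem:safe}.
The remainder in (\ref{eqn:safe}) is at most $C\log p$.
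Every $m\ge m_0$ satisfies $m'\le m\le(1+\ep)m'$ for one such $m'$.
Then $\Om_m\subset\Om_{m'}$, and $\rho(k,m')\le(1+\ep)\rho(k,m)+C$ by Lemma \ref{lem:f}.
For bounded $p$ any admissible minimax estimator suffices, and the last paragraph of the next proof supplies one.
\qed

\pf{Proof of Lemma \ref{lem:safe}}
Fix a finitely supported prior on $\Om_{m_0}$.
Let $\pi$ be the conditional distribution of $\mu_1$ given $W=(X_2,\ldots,X_k)$, and define
$$
q_t=\pi*\phi_t,\qquad\Pi_t=\int_t^\infty q_s\,ds,\qquad g_t=\nabla\log\Pi_t.
$$
Thus $\Pi_t$ is the marginal density for a mixture of Stein priors.
The function $\int_t^\infty\phi_s(x)ds$ is of exact order $(1+\nm x)^{2-p}$, and its derivatives are of no larger order.
Hence $g_t$ and its derivatives are bounded.
Since $\Delta\Pi_t=-2q_t\le0$, we have ${\rm div}\,g_t\le-\nm{g_t}^2$.

Let $1\le t\le t_0=1/(1-\ep)$, and let $X^{(t)}$ be $X_1$ plus independent $\Nc_p(0,(t-1)I)$ noise.
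Averaging only over this noise, define
$$
\delta^{(t)}=X_1+tE[g_t(X^{(t)})\mid X_1,W]=E[X^{(t)}+tg_t(X^{(t)})\mid X_1,W].
$$
By the first expression, Jensen's inequality and Stein's identity, every $\om$ satisfies
$$
R(\om,\delta^{(t)})\le p+E_\om[2t\,{\rm div}\,g_t(X^{(t)})+t^2\nm{g_t(X^{(t)})}^2]\le p,
$$
because $t\le2$.
So $\delta^{(t)}$ is minimax.
By the second expression and Lemma \ref{lem:identity}, the Bayes risk of $\delta^{(1/\ga)}$, averaged uniformly over $1-\ep\le\ga\le1$, is at most
\begin{equation}
{2\over\ep}\Big\{{\cal I}(\mu_1;X_1\mid X^{(t_0)},W)-E\log{\Pi_1\over q_1}(X_1)+E\log{\Pi_{t_0}\over q_{t_0}}(X^{(t_0)})\Big\}.
\label{eqn:three}
\end{equation}
We bound the three terms in braces.

Given $X^{(t_0)}$, observing $X_1$ amounts to a further independent observation with precision $\ep$.
Let $J$ be an index that minimizes $R_j(\om)$.
Conditioning also on $J$ lowers the mutual information by at most $\log N$.
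Given $J$, we may predict the further observation by $\Nc_p(\delta_J,\ep^{-1}I)$.
So the first term is at most $\log N+(\ep/2)E[\min_jR_j(\om)]$.

Since $q_s\ge s^{-p/2}q_1$ for $s\ge1$, we have $\Pi_1\ge2q_1/p$.
So the second term is at most $\log p$.

For the third term, put $K=k/(m_0-1)$ and
$$
\chi(x)=\min\Big\{1,\ {1\over m_0-1}\sum_{i=2}^k\exp\Big(-{\nm{x-X_i}^2\over2p}\Big)\Big\}.
$$
Then $\int q_s\chi\le\min\{1,K(p/s)^{p/2}\}$, and hence $\int\Pi_{t_0}\chi\le3pK^{2/p}$.
Keeping only $m_0-1$ laboratories with mean $\mu_1$ in the sum and using Jensen's inequality, we get $-E\log\chi(X^{(t_0)})\le(t_0+1)/2\le2$.
As $q_{t_0}$ is the conditional density of $X^{(t_0)}$ given $W$, the third term is at most
$$
\log E\Big[\int\Pi_{t_0}\chi\Big]-E\log\chi(X^{(t_0)})\le\log(3pK^{2/p})+2.
$$
By (\ref{eqn:three}), some minimax estimator therefore satisfies (\ref{eqn:safe}) on average under the given prior.

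The minimax estimators form a bounded convex subset of the space $L^2$ for $\om=0$.
All the sampling distributions are equivalent, so Fatou's lemma shows that each risk is lower semicontinuous on this space.
The risks are convex, so the subset is weakly compact and the risks are weakly lower semicontinuous.
The minimax theorem now gives a minimax estimator that satisfies (\ref{eqn:safe}) at every point of $\Om_{m_0}$.
All such estimators form a closed convex set, which has a unique element $\delta^*$ with smallest risk at $\om=0$.
An estimator at least as good as $\delta^*$ belongs to this set and must equal $\delta^*$ almost everywhere.
Hence $\delta^*$ is admissible.
\qed

\section{Concluding Remarks}
\label{sec:remark}

The estimator of Theorem \ref{thm:upper} comes from two applications of the minimax theorem, and we have not tried to make $C_\ep$ small.
It provides a benchmark for competitors of preliminary test estimators and is not a practical procedure.
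An explicit estimator is available well below the threshold.
Split each observation in two, form all pooled means of L$_1$ and $m-1$ other laboratories from the first parts, and apply Lemma \ref{lem:select} to the second parts.
With the best split, the risk on $\Om_m$ is at most $\{(p/m)^{1/2}+(4\log k+1)^{1/2}\}^2$.
This is asymptotic to $p/m$ when $m\log k=o(p)$, although the estimator uses $m$ and is not claimed to be minimax.
We do not know whether the threshold can be reached in time polynomial in $k$ and $p$.

\medskip
Because of the term $C_\ep\log p$, the theorems do not identify the constant when $\rho(k,m)=O(\log p)$.
This includes the case in which $m$, $k$ and $p$ are all of the same order.

\medskip
We have assumed a common known covariance matrix and exact equality of $m$ means.
Theorem \ref{thm:lower} carries over to any larger model, such as one with an unknown scale or with nearly equal means, but we have not proved matching upper bounds there.
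For unequal covariance matrices, as allowed by Imai, Kubokawa and Ghosh (2017), the analogue of (\ref{eqn:rho}) remains to be found.

\begin{thebibliography}{99}
\small
\bibitem{} Bancroft, T.A. (1944). On biases in estimation due to the use of preliminary tests of significance. {\it Ann. Math. Statist.}, {\bf 15}, 190--204.
\bibitem{} Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. {\it IEEE Trans. Inform. Theory}, {\bf 64}, 4872--4894.
\bibitem{} Bellec, P.C. (2018). Optimal bounds for aggregation of affine estimators. {\it Ann. Statist.}, {\bf 46}, 30--59.
\bibitem{} Bhagwat, P., Strawderman, W.E. and George, E.I. (2026). Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717.
\bibitem{} Blanchard, G., Fermanian, J.-B. and Marienwald, H. (2024). Estimation of multiple mean vectors in high dimension. arXiv:2403.15038.
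\bibitem{} Borell, C. (1982). Positivity improving operators and hypercontractivity. {\it Math. Z.}, {\bf 180}, 225--234.
\bibitem{} Chakraborty, A. and Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.
\bibitem{} Charikar, M., Steinhardt, J. and Valiant, G. (2017). Learning from untrusted data. {\it Proc. 49th ACM Symp. Theory of Computing}.
\bibitem{} Diakonikolas, I., Kane, D.M. and Stewart, A. (2018). List-decodable robust mean estimation and learning mixtures of spherical Gaussians. {\it Proc. 50th ACM Symp. Theory of Computing}.
\bibitem{} Fan, K. (1953). Minimax theorems. {\it Proc. Nat. Acad. Sci. USA}, {\bf 39}, 42--47.
\bibitem{} Freund, Y., Schapire, R.E., Singer, Y. and Warmuth, M.K. (1997). Using and combining predictors that specialize. {\it Proc. 29th ACM Symp. Theory of Computing}.
\bibitem{} George, E.I. (1986). Minimax multiple shrinkage estimation. {\it Ann. Statist.}, {\bf 14}, 188--205.
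\bibitem{} George, E.I., Liang, F. and Xu, X. (2006). Improved minimax predictive densities under Kullback-Leibler loss. {\it Ann. Statist.}, {\bf 34}, 78--91.
\bibitem{} Ghosh, M. and Sinha, B.K. (1988). Empirical and hierarchical Bayes competitors of preliminary test estimators in two sample problems. {\it J. Multivariate Anal.}, {\bf 27}, 206--227.
\bibitem{} Green, E.J. and Strawderman, W.E. (1991). A James-Stein type estimator for combining unbiased and possibly biased estimators. {\it J. Amer. Statist. Assoc.}, {\bf 86}, 1001--1006.
\bibitem{} Guo, D., Wu, Y., Shamai, S. and Verd\'u, S. (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. {\it IEEE Trans. Inform. Theory}, {\bf 57}, 2371--2385.
\bibitem{} Imai, R., Kubokawa, T. and Ghosh, M. (2017). Bayes minimax competitors of preliminary test estimators in $k$ sample problems. arXiv preprint, December 2017.
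\bibitem{} Jing, W., Chen, X., Duan, Y., Wang, K. and Zhang, Y. (2026). Tuning-free covariance-aware sequential shrinkage for multi-source estimation. arXiv:2606.30615.
\bibitem{} Leung, G. and Barron, A.R. (2006). Information theory and mixing least-squares regressions. {\it IEEE Trans. Inform. Theory}, {\bf 52}, 3396--3410.
\bibitem{} Liu, J., van Handel, R. and Verd\'u, S. (2019). Second-order converses via reverse hypercontractivity. {\it Math. Stat. Learn.}, {\bf 2}, 103--163.
\bibitem{} Montanari, A. (2008). Estimating random variables from random sparse observations. {\it European Trans. Telecommun.}, {\bf 19}, 385--403.
\bibitem{} Nemirovski, A. (2000). Topics in non-parametric statistics. In {\it Lecture Notes in Math.}, {\bf 1738}. Springer.
\bibitem{} Newton, M.A. (2002). On a nonparametric recursive estimator of the mixing distribution. {\it Sankhy\=a A}, {\bf 64}, 306--322.
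\bibitem{} Niles-Weed, J. and Zadik, I. (2020). The all-or-nothing phenomenon in sparse tensor PCA. {\it Adv. Neural Inform. Process. Syst.}, {\bf 33}.
\bibitem{} Sclove, S.L., Morris, C. and Radhakrishnan, R. (1972). Non-optimality of preliminary-test estimators for the mean of a multivariate normal distribution. {\it Ann. Math. Statist.}, {\bf 43}, 1481--1490.
\bibitem{} Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. {\it Ann. Statist.}, {\bf 9}, 1135--1151.
\bibitem{} Verd\'u, S. (2010). Mismatched estimation and relative entropy. {\it IEEE Trans. Inform. Theory}, {\bf 56}, 3712--3720.
\end{thebibliography}

\end{document}
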